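\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Es}{\overline{E_*}}
\newcommand{\Eq}{\overline{E_q}}
\newcommand{\Dq}{\overline{\Delta_q}}

\begin{document}
\title{A Square-Root Law for the Classification Error Bound of Sequence Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sequence classification, decoding with a language model in place of the true prior raises the error above the Bayes error. This mismatch is bounded by the Kullback--Leibler divergence between the two priors. The known bound does not depend on the sequence length $N$, whereas a guarantee in terms of perplexity requires a bound that grows linearly in $N$. In this work, we determine the actual growth for a fixed memoryless acoustic model with positive emission probabilities, in which no class is acoustically a mixture of other classes. Under low Bayes error conditions, the smallest divergence that can cause a mismatch $\Delta$ at Bayes error $t$ is of order $\Delta\sqrt{N\log(\Delta/t)}$. No assumption is made on either prior. Under a rank condition, the growth $\sqrt N$ holds for every Bayes error. Counterexamples show that none of the conditions can be dropped. For speech recognition, it follows that a relative perplexity gap of $o(N^{-1/2})$ guarantees a vanishing mismatch, and that no larger gap does.
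\end{abstract}

\section{Introduction}
In automatic speech recognition (ASR), the decision rule combines an acoustic model (AM) with a language model (LM). The LM is usually selected by its perplexity (PPL), while the system is judged by its word error rate (WER). Their correlation is well documented in experiments \cite{klakow,zeineldeen}. Classification error bounds allow it to be studied analytically, because the excess log-PPL is the Kullback--Leibler (KL) divergence between the true prior and the LM, divided by the sequence length $N$.

Ney \cite{ney} bounded the mismatch between the model-based error and the Bayes error by the KL divergence. The tight bound was found in \cite{schluter,nussbaum} and refined for low Bayes error in \cite{yang24}. Yang, Eminyan, Schl\"uter and Ney \cite{yang25} showed that the refined bound remains tight when only the class prior is wrong. They also extended it to sequences and applied it to PPL and WER. However, their lower bound on the divergence never exceeds $\log 2$. It therefore says nothing once the PPL per token exceeds the optimum by a factor $2^{1/N}$.

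The distributions that attain this bound choose the AM together with the priors. In a recognizer, the same AM is applied at every position, and a longer sequence contains more independent acoustic noise. This suggests the following question: \emph{if the AM is fixed, how does the tight bound for sequence priors grow with $N$?} We show that the answer is $\sqrt N$. The contributions are:
\begin{itemize}
\item the order of the tight bound under low Bayes error conditions, jointly in the length, the Bayes error and the mismatch;
\item a bound with growth $\sqrt N$ for arbitrary Bayes error, and counterexamples for each condition on the AM;
\item the order of the PPL gap that guarantees a vanishing mismatch.
\end{itemize}

\section{Statistical Measures}
Let $\mathcal C$ and $\mathcal X$ be finite sets of classes and observations, with $|\mathcal C|\ge2$. We write $\bc=c_1^N$ and $\bx=x_1^N$. As in \cite{yang25}, the AM is assumed to be perfect. As in \cite{yang26}, it factorizes over positions:
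\begin{equation}
pr(\bc,\bx)=pr(\bc)W(\bx|\bc),\qquad q(\bc,\bx)=q(\bc)W(\bx|\bc),\qquad W(\bx|\bc)=\prod_{n=1}^N W(x_n|c_n).
\end{equation}
The true prior $pr(\bc)$ and the LM $q(\bc)$ are arbitrary distributions on $\mathcal C^N$. With the posterior marginals at position $n$, the Bayes and model-based decision rules are
\begin{equation}
c_*^n(\bx)=\argmax_c pr_n(c|\bx),\qquad c_q^n(\bx)=\argmax_c q_n(c|\bx).
\end{equation}
All results hold for every way of breaking ties. For $(C,X)$ drawn from $pr$, the errors and the mismatch are
\begin{equation}
\Es=\frac1N\sum_n\Prob\big(c_*^n(X)\ne C_n\big),\qquad
\Eq=\frac1N\sum_n\Prob\big(c_q^n(X)\ne C_n\big),\qquad \Dq=\Eq-\Es .
\end{equation}
If $\mathrm{PPL}_q$ and $\mathrm{PPL}_*$ are the per-token perplexities of the LM and of the true prior, the divergence is
\begin{equation}\label{eq:ppl}
D:=\sum_{\bc}pr(\bc)\log\frac{pr(\bc)}{q(\bc)}=N\log\frac{\mathrm{PPL}_q}{\mathrm{PPL}_*}.
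\end{equation}
The object of this work is the tight bound for the given AM,
\begin{equation}
B_N(t,\Delta):=\inf\big\{D:\ \Es\le t,\ \Dq\ge\Delta\big\},
\end{equation}
where the infimum is over both priors. We use the following conditions on the AM.
\begin{itemize}
\item[(P)] \emph{Positivity:} $w:=\min_{c,x}W(x|c)>0$.
\item[(M)] \emph{No mixtures:} no $W(\cdot|a)$ is a convex combination of the distributions $W(\cdot|b)$, $b\ne a$.
\item[(R)] \emph{Full rank:} the distributions $W(\cdot|c)$ are linearly independent.
\end{itemize}
Condition (R) implies (M). The letters $K$ and $\kappa$ denote positive constants that depend only on $W$ and may change from line to line. Logarithms are natural, and $v_\pm=\max\{\pm v,0\}$.

\section{Classification Error Bounds for a Fixed Acoustic Model}
\subsection{Existing Error Bounds}
Let $g(v)=\frac12\big((1+v)\log(1+v)+(1-v)\log(1-v)\big)$. For a Bayes error threshold $t<1/2$, the sequence bound of \cite{yang25} is
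\begin{equation}\label{eq:old}
D\ge h_t(\Dq),\qquad
h_t(\Delta)=\begin{cases}(\Delta+2t)\,g\big(\frac{\Delta}{\Delta+2t}\big),&\Delta<1-2t,\\ g(\Delta),&\Delta\ge1-2t.\end{cases}
\end{equation}
For $\Delta\gg t$ it is nearly linear, with slope $\log(2-2t)$. It cannot be improved for unrestricted AMs, since a sequence may consist of one class repeated $N$ times. The opposite mismatch, an exact LM with a wrong AM, is treated in \cite{yang26}, where the bound becomes weaker as $N$ grows.

In information theory, the closest results are the identities of mismatched estimation. Verd\'u \cite{verdu} expressed the divergence between two priors as an integral of the excess squared error over all levels of Gaussian noise. Analogues hold for Poisson channels \cite{atar} and for repeated observations through a discrete channel \cite{gorle}. These identities control the excess loss on average over a family of channels. They leave open how large it can be for one given channel, which is what $B_N$ measures. To our knowledge, the growth of $B_N$ has not been determined before.

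\subsection{Error Bound for Low Bayes Error}
\begin{theorem}\label{thm:main}
Assume (P) and (M). There are constants $\kappa,K,\Delta_0>0$ and $\lambda_0\ge1$, depending only on $W$, such that
\begin{equation}\label{eq:main}
\kappa\,\Delta\sqrt{N\log(\Delta/t)}\ \le\ B_N(t,\Delta)\ \le\ K\,\Delta\sqrt{N\log(\Delta/t)}
\end{equation}
whenever $0<\Delta\le\Delta_0$ and $\lambda_0\le\log(\Delta/t)\le N\Delta^2$. Under (P) and (R), one can take $\lambda_0=1$.
\end{theorem}

Thus the slope $\log(2-2t)$ is replaced by a factor of order $\sqrt{N\log(\Delta/t)}$. We prove the lower bound here, the last sentence in Sec.~\ref{sec:general}, and the upper bound in Sec.~\ref{sec:tight}.

For the lower bounds we may assume $D<\infty$. Let $\tilde C$ be drawn from the model posterior $q(\cdot|X)$, independently of $C$ given $X$. Put $\ell=\log\big(pr(C)/q(C)\big)$, so that $\E\ell=D$ and $\E e^{-\ell}\le1$. We use Hoeffding's lemma: a variable $V$ with mean zero and $|V|\le\beta$ satisfies $\E e^{\eta V}\le e^{\eta^2\beta^2/2}$. The first step is a standard change of measure, cf.\ \cite{blm}.

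\begin{lemma}\label{lem:change}
(a) If $\sum_{\bx}W(\bx|\bc)e^{T(\bc,\bx)}\le1$ for all $\bc$, then $\E e^{T(\tilde C,X)-\ell}\le1$.

(b) If $|\phi|\le\beta$ and $\sum_xW(x|c)\phi(c,x)=0$ for all $c$, then $\big|\E\sum_n\phi(\tilde C_n,X_n)\big|\le\beta\sqrt{2ND}$.
\end{lemma}
\begin{proof}
The expectation in (a) equals
\[
\sum_{\bc:\,pr(\bc)>0}\ \sum_{\bx}q(\bc,\bx)\sum_{\tilde\bc}q(\tilde\bc|\bx)e^{T(\tilde\bc,\bx)}
\le\sum_{\tilde\bc,\bx}q(\tilde\bc,\bx)e^{T(\tilde\bc,\bx)}\le1 .
\]
For (b), apply (a) to $T=\eta\sum_n\phi(c_n,x_n)-N\eta^2\beta^2/2$. Jensen's inequality gives $\E T\le D$. Now optimize over $\eta\in\mathbb R$.
\end{proof}

We measure the noise in $\bx$, relative to $\bc$, by the score
\begin{equation}
S(\bc,\bx)=\sum_n\big(r(c_n,x_n)-1\big),\qquad r(c,x)=\frac1{|\mathcal X|\,W(x|c)} .
\end{equation}
Here $r(c,\cdot)$ is the density of the uniform distribution with respect to $W(\cdot|c)$. It has mean one and takes values in $(0,\rho]$, where $\rho=1/(|\mathcal X|w)\ge1$. Hence
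\begin{equation}\label{eq:var}
\E\big[S(C,X)^2\,\big|\,C\big]\le\rho N .
\end{equation}

The lower bound follows from an inequality that holds without any restriction on the errors.

\begin{proposition}\label{prop:low}
Assume (P) and (M). For all priors and all $1\le\mu\le N$,
\begin{equation}\label{eq:low}
\Eq\le K\Big(e^{\mu}\,\Es+\frac{D+1}{\sqrt{N\mu}}+\sqrt{\frac DN}\Big).
\end{equation}
\end{proposition}

The idea is to overwrite about $\sqrt{N\mu}$ observations with noise. This raises the error of the Bayes rule by a factor of only about $e^\mu$. The overwritten observations are then held-out data, on which the Bayes decisions can be tested against the model. Each disagreement on them costs the model a constant amount of divergence.

\begin{proof}
\emph{Step 1: a test for one position.} Let $G=\frac1N\sum_n\Prob(\tilde C_n\ne C_n)$. If $c_q^n(X)\ne C_n$, then $q_n(C_n|X)\le1/2$. Therefore $\Eq\le2G$.

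By (M) and the separating hyperplane theorem, each class $a$ has a function $\psi_a:\mathcal X\to\mathbb R$ whose means $\bar\psi_a(b)=\sum_xW(x|b)\psi_a(x)$ satisfy $\bar\psi_a(a)=0$ and $\bar\psi_a(b)\ge1$ for $b\ne a$. Let $\beta=\max_{a,x}|\psi_a(x)|\ge1$ and $\eta=1/(9\beta^2)$. Define
\[
\tau(a,b,x)=\psi_b(x)-\psi_a(x)+\bar\psi_a(b)-\tfrac12\one[a\ne b].
\]
Then $|\tau|\le4\beta$ and $\tau(a,a,x)=0$. The sum of the first three terms is bounded by $3\beta$ in absolute value and has mean zero under $W(\cdot|b)$. By Hoeffding's lemma,
\begin{equation}\label{eq:test}
\sum_xW(x|b)\,e^{\eta\tau(a,b,x)}\le1\qquad\text{for all }a,b .
\end{equation}
Put $\Gamma=\frac1N\sum_n\tau(C_n,\tilde C_n,X_n)$. We have $\tau(a,b,x)\ge\frac12\one[a\ne b]+\psi_b(x)-\psi_a(x)$ and $\E\psi_{C_n}(X_n)=0$. Lemma~\ref{lem:change}(b) with $\phi(b,x)=\psi_b(x)$ gives
\begin{equation}\label{eq:gamma}
\tfrac14\Eq\le\tfrac12G\le\E\Gamma+\beta\sqrt{2D/N}.
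\end{equation}

\emph{Step 2: held-out observations.} The number of overwritten observations will depend on the noise already present. Put
\[
\sigma=\sqrt{N\mu}\in[1,N],\qquad j=\lceil2\rho\rceil,\qquad
\nu(\bc,\bx)=\max\{1,\lceil S(\bc,\bx)/\sigma\rceil\},
\]
and write $\nu=\nu(C,X)$. Since $\nu\le1+|S(C,X)|/\sigma$, \eqref{eq:var} gives $\E[\nu^2|C]\le4\rho$.

Fix an integer $k\ge1$ and let $m=m_k=\lceil\sigma/(k+j)\rceil\le N$. Independently of $(C,X,\tilde C)$, choose a uniform set $J$ of $m$ positions and $m$ independent uniform symbols from $\mathcal X$. Let $Z$ be $X$ with the positions in $J$ overwritten by these symbols. Define
\[
T_k=\eta\sum_{n\in J}\tau\big(c_*^n(Z),\tilde C_n,X_n\big).
\]
For fixed $J$ and fixed new symbols, $Z$ is a function of the observations outside $J$. Summing first over the observations in $J$ and using \eqref{eq:test}, we see that Lemma~\ref{lem:change}(a) applies. Hence $\E e^{T_k-\ell}\le1$. From $T_k\le\ell_++k+e^{T_k-\ell-k}$ we obtain
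\[
\E\big[\one[\nu=k]\,T_k\big]\le\E\big[\one[\nu=k](\ell_++k)\big]+e^{-k}.
\]
If $c_*^n(Z)$ is replaced by $C_n$ in $T_k$, the average over $J$ becomes $\eta m\Gamma$. Each term affected by this replacement changes by at most $8\beta\eta$. Therefore
\begin{equation}\label{eq:level}
\E\big[\one[\nu=k]\,\Gamma\big]\le\frac{\E\big[\one[\nu=k](\ell_++k)\big]+e^{-k}}{\eta m_k}+8\beta R_k,
\end{equation}
where
\[
R_k=\frac1{m_k}\sum_n\Prob\big(\nu=k,\ n\in J,\ c_*^n(Z)\ne C_n\big).
\]
We have $1/m_k\le2jk/\sigma$ and $\E\ell_+\le D+\E e^{-\ell}\le D+1$. Since $\ell$ depends only on $C$, it follows that $\E[\nu\ell_+]\le2\sqrt\rho\,(D+1)$. The fractions in \eqref{eq:level} thus sum over $k$ to at most
\begin{equation}\label{eq:first}
\frac{2j}{\eta\sigma}\Big(\E[\nu\ell_+]+\E\nu^2+\sum_kke^{-k}\Big)\le K\,\frac{D+1}{\sigma}.
\end{equation}

\emph{Step 3: stability of the Bayes rule.} Overwriting changes the score by at most $\rho m\le2\rho\sigma\le j\sigma$. So $\nu=k$ implies $|\nu(C,Z)-k|\le j$. Consider any $(\bc,\bz)$ with $|\nu(\bc,\bz)-k|\le j$. Then $S(\bc,\bz)\le(k+j)\sigma$, and hence $(m-1)S(\bc,\bz)/N\le\sigma^2/N=\mu$.

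By Maclaurin's inequality, the average product of $m-1$ numbers chosen without replacement from a list of positive numbers is at most the $(m-1)$-th power of the mean of the list. This gives
\begin{align*}
\Prob(Z=\bz,\ n\in J\,|\,C=\bc)
&=W(\bz|\bc)\binom Nm^{-1}\sum_{J\ni n}\ \prod_{i\in J}r(c_i,z_i)\\
&\le W(\bz|\bc)\,\frac mN\,\rho\,\Big(\frac{N+S(\bc,\bz)}{N-1}\Big)^{m-1}
\le W(\bz|\bc)\,\frac mN\,\rho\,e^{1+\mu}.
\end{align*}
The power is read as $1$ for $m=1$. The last step uses $(1+\frac1{N-1})^{m-1}\le e$ and $1+S/N\le e^{S/N}$. Consequently,
\[
R_k\le\rho\,e^{1+\mu}\,\frac1N\sum_n\Prob\big(|\nu-k|\le j,\ c_*^n(X)\ne C_n\big),
\qquad
\sum_kR_k\le(2j+1)\rho\,e^{1+\mu}\,\Es .
\]
Together with \eqref{eq:gamma}, \eqref{eq:level} and \eqref{eq:first}, this proves \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\lambda=\log(\Delta/t)$, take $\lambda_0\ge2$, and apply \eqref{eq:low} with $\mu=\lambda/2$. We have $\Eq\ge\Delta$ and $e^\mu\Es\le\Delta e^{-\lambda/2}$. The condition $\lambda\le N\Delta^2$ gives $1/\sqrt{N\mu}\le\sqrt2\,\Delta/\lambda$. For $\lambda_0$ large enough, we obtain
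\[
\frac\Delta2\le K\Big(\frac{D}{\sqrt{N\lambda}}+\sqrt{\frac DN}\Big).
\]
Hence $D\ge\kappa\min\{\Delta\sqrt{N\lambda},\,N\Delta^2\}=\kappa\Delta\sqrt{N\lambda}$.
\end{proof}

\subsection{Error Bound for Arbitrary Bayes Error}\label{sec:general}
Proposition~\ref{prop:low} compares $\Eq$ with a multiple of $\Es$. Under the rank condition, the mismatch itself can be bounded, even when it is smaller than the Bayes error.

\begin{theorem}\label{thm:general}
Assume (P) and (R). For all $N$ and all priors with $\Dq>0$,
\begin{equation}\label{eq:general}
D+\sqrt D\ \ge\ \kappa\sqrt N\,\frac{\Dq^{\,2}}{\Dq+2\Es}.
\end{equation}
In particular, $\Es\le t<1/2$ implies $D+\sqrt D\ge\frac\kappa2\sqrt N\,h_t(\Dq)$.
\end{theorem}

For $D\ge1$, the bound \eqref{eq:old} therefore gains a factor of order $\sqrt N$. The proof considers the rate at which added noise reduces the divergence between the observation distributions. Such rates are the integrands in \cite{verdu,atar,gorle}. The new step is the bound \eqref{eq:Fup} at a single noise level. Recovering class posteriors by inverting $W$ is the device of \cite{dude}.

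\begin{proof}
Let $\Lambda(\bx)=\log\big(pr(\bx)/q(\bx)\big)$, and let $\bx^{n\to y}$ be $\bx$ with $x_n$ replaced by $y$. Define
\[
\xi_{n,y}=\Lambda(X^{n\to y})-\Lambda(X),\qquad
F=\frac1{|\mathcal X|}\sum_{n,y}\E\big[e^{\xi_{n,y}}-1-\xi_{n,y}\big].
\]

\emph{Step 1: upper bound on $F$.} By the definition of $r$, for $p\in\{pr,q\}$ and any function $f$,
\[
\sum_{\bx}p(\bx)\,\frac1{|\mathcal X|}\sum_{n,y}\big(f(\bx^{n\to y})-f(\bx)\big)=\sum_{\bc,\bx}p(\bc,\bx)S(\bc,\bx)f(\bx).
\]
We apply this to $(p,f)=(q,e^\Lambda)$ and to $(p,f)=(pr,\Lambda)$, and subtract:
\[
F=\E S(\tilde C,X)-\E\big[S(C,X)\Lambda(X)\big].
\]
The first term is at most $\rho\sqrt{2ND}$ by Lemma~\ref{lem:change}(b). For the second, write $\Lambda=\Lambda(X)$. Each $V\in\{\ell,\Lambda,\ell-\Lambda\}$ is a log-likelihood ratio with $\E e^{-V}\le1$, and $\E V\le D$ by the chain rule. Since $v_-^2/2\le e^{-v}-1+v$, we get $\E V_-^2\le2D$. In particular, $\E\ell_+\le D+\sqrt{2D}$. Now use
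\[
|\Lambda|\le\ell_++\Lambda_-+(\ell-\Lambda)_- .
\]
We condition on $C$ for the first summand and apply the Cauchy--Schwarz inequality to the other two. With \eqref{eq:var}, this yields $\E|S(C,X)\Lambda|\le\sqrt{\rho N}\,(D+3\sqrt{2D})$. Hence
\begin{equation}\label{eq:Fup}
F\le\rho\sqrt N\,\big(D+6\sqrt D\big).
\end{equation}

\emph{Step 2: lower bound on $F$.} Fix $n$ and condition on all observations except $X_n$. Let $\omega$ and $\omega'$ be the resulting distributions of the $n$-th class under $pr$ and $q$. Let $u(y)=\sum_c\omega(c)W(y|c)$, and define $u'$ likewise. Then $X_n$ has distribution $u$, and
\[
e^{\xi_{n,y}}=\frac{u(y)}{u'(y)}\cdot\frac{u'(X_n)}{u(X_n)}
\]
has conditional mean $v=u(y)/u'(y)$. By Jensen's inequality and Taylor's theorem, the conditional mean of $e^{\xi_{n,y}}-1-\xi_{n,y}$ is at least
\[
v-1-\log v\ge\frac{(v-1)^2}{2\max\{1,v\}^2}\ge\tfrac12\big(u(y)-u'(y)\big)^2 .
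\]
By (R), $\|\omega-\omega'\|_1\le K\|u-u'\|_2$. Moreover, $pr_n(c|X)=\omega(c)W(X_n|c)/u(X_n)$, the same holds for $q$, and $u,u'\ge w$. Thus
\[
d_n:=\|pr_n(\cdot|X)-q_n(\cdot|X)\|_1\le\frac2w\|\omega-\omega'\|_1,
\qquad\text{and so}\qquad \sum_n\E d_n^2\le KF .
\]

\emph{Step 3: the mismatch.} The local mismatch $pr_n(c_*^n|X)-pr_n(c_q^n|X)$ is at most $d_n\one[c_*^n\ne c_q^n]$. When the two decisions differ, at least one is wrong. The Cauchy--Schwarz inequality gives
\[
\Dq^{\,2}\le\big(\Es+\Eq\big)\frac1N\sum_n\E d_n^2\le\big(\Dq+2\Es\big)\frac{KF}N .
\]
With \eqref{eq:Fup}, this is \eqref{eq:general}. The last claim follows from $g(v)\le v^2$, which gives $h_t(\Delta)\le2\Delta^2/(\Delta+2t)$ in both cases of \eqref{eq:old}.
\end{proof}

If $1\le\log(\Delta/t)\le\min\{\lambda_0,N\Delta^2\}$, then \eqref{eq:general} gives $D+\sqrt D\ge\kappa\Delta\sqrt N/3$. Since $\Delta\sqrt N\ge1$, it follows that $D\ge\kappa\Delta\sqrt N$ with a smaller $\kappa$. This extends the lower bound of Theorem~\ref{thm:main} to $\lambda_0=1$ under (R).

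\subsection{Tightness of the Bound}\label{sec:tight}
We take a random code as the true language. Threshold decoding of random codes goes back to Shannon \cite{shannon}, and the back-off of order $\sqrt N$ from the mutual information is that of second-order coding theory \cite{ppv}. It is also known that the outputs of such codes resemble those of a memoryless source \cite{hanverdu}, and that good codes stop helping symbol decisions above capacity \cite{peleg}. We use this resemblance to hide the language behind a unigram LM.

Let $\pi$ be a distribution on $\mathcal C$, with product $\pi^N$, and let $\pi(x)=\sum_c\pi(c)W(x|c)$. Assume that the mutual information $I$ between class and observation is positive. Assume also that the unigram rule $c_\pi(x)=\argmax_c\pi(c|x)$ has no ties. Let $E_\pi$ be its error under $\pi$, and fix a class $a$.

\begin{lemma}\label{lem:code}
Assume (P). There is $K_\pi\ge12$, depending only on $\pi$ and $W$, with the following property. If $\lambda\ge1$ and $s:=K_\pi\sqrt{N\lambda}\le NI$, then there are priors $p,q_0$ with $D_{\rm KL}(p\|q_0)\le3s$ and a decision rule $f:\mathcal X^N\to\mathcal C^N$ such that:

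(a) For $C\sim p$, with probability at least $1-e^{-\lambda}$, the following hold together: $f(X)=C$; at every position, $c_\pi(X_n)$ is the unique maximizer of the posterior marginal of $q_0$; and $c_\pi(X_n)\ne C_n$ for at least $NE_\pi-s$ positions.

(b) For $C=(a,\dots,a)$, we have $f(X)=C$ with probability at least $1-e^{-s/4}$.
\end{lemma}
\begin{proof}
Let $\imath(\bc,\bx)=\sum_n\log\big(W(x_n|c_n)/\pi(x_n)\big)$. Its terms lie in $[-v,v]$, where $v=\log(1/w)$. Let $\delta>0$ be the minimum over $x$ of the gap between the two largest values of $\pi(\cdot|x)$. Draw a list of $M=\lceil e^{NI-s}\rceil\le2e^{NI-s}$ independent sequences $\bc^{(1)},\dots,\bc^{(M)}$ from $\pi^N$. Let $p$ be its empirical distribution, and put
\[
q_0=\gamma p+(1-\gamma)\pi^N,\qquad\gamma=\delta e^{-2s}/8 .
\]
Then $D_{\rm KL}(p\|q_0)\le\log(1/\gamma)\le3s$ for large $K_\pi$. Let $f(\bx)$ be the first list entry with $\imath(\bc^{(i)},\bx)>NI-s/2$, or $(a,\dots,a)$ if there is none.

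We first average over the list. For fixed $\bx$, we have $\E e^{\imath(\bc^{(i)},\bx)}=1$. So the probability that some entry independent of $X$ passes the threshold is at most $Me^{-NI+s/2}\le2e^{-s/2}$. This bounds the failure probability in (b).

In (a), $C$ is a uniformly chosen entry, the pairs $(C_n,X_n)$ are i.i.d., and the other entries are independent of them. By Hoeffding's and Markov's inequalities, outside an event of probability
\[
\epsilon=2e^{-s^2/(8Nv^2)}+e^{-2s^2/N}+2e^{-s/2}+e^{-s}
\]
the following four statements hold:
\begin{itemize}
\item $|\imath(C,X)-NI|<s/2$;
\item the unigram rule makes at least $NE_\pi-s$ errors;
\item no other entry passes the threshold;
\item the other entries contribute at most $e^s$ to $A:=\frac1M\sum_ie^{\imath(\bc^{(i)},X)}$.
\end{itemize}
Then $f(X)=C$ and $A\le e^{3s/2}+e^s\le2e^{2s}$. The posterior marginal of $q_0$ at position $n$ is proportional to
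\[
(1-\gamma)\,\pi(c|X_n)+\gamma A\,p_n(c|X).
\]
The second term is at most $\delta/4<(1-\gamma)\delta$, so $c_\pi(X_n)$ is the unique maximizer.

By Markov's inequality, some list has failure probabilities at most $3\epsilon$ in (a) and at most $6e^{-s/2}$ in (b). Since $s\le NI\le Nv$, we have $s\ge s^2/(Nv)=K_\pi^2\lambda/v$. For large $K_\pi$, the two probabilities are therefore at most $e^{-\lambda}$ and $e^{-s/4}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\lambda=\log(\Delta/t)\in[1,N\Delta^2]$. Take $b\ne a$, and put $\pi(b)=\theta:=w/2$ and $\pi(a)=1-\theta$. Then $I>0$ by (M). Since $(1-\theta)w>\theta$, the unigram rule always selects $a$, and $E_\pi=\theta$. Let
\[
\alpha=8\Delta/\theta,\qquad\lambda'=\lambda+\log(16/\theta),\qquad s=K_\pi\sqrt{N\lambda'}\le K\sqrt{N\lambda}\le KN\Delta .
\]
For small $\Delta_0$ we have $\alpha\le1$ and $s\le N\min\{I,\theta/2\}$. Apply Lemma~\ref{lem:code} with $\lambda'$. With $\one_a$ denoting the point mass at $(a,\dots,a)$, define
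\[
pr=\alpha p+(1-\alpha)\one_a,\qquad q=\alpha q_0+(1-\alpha)\one_a .
\]
By convexity, $D\le3\alpha s\le K\Delta\sqrt{N\lambda}$.

Since $\lambda\le N$ and $1/\Delta\le\sqrt N$, we have $\log(2/t)=\log2+\lambda+\log(1/\Delta)\le3\sqrt{N\lambda}\le s/4$. The rule $f$ thus shows that
\[
\Es\le\alpha e^{-\lambda'}+e^{-s/4}\le t/2+t/2=t .
\]
The added point mass only raises the score of $a$. So on the event in (a), the model still selects $a$ at every position. Hence $\Eq\ge\alpha\cdot\frac12\cdot\frac\theta2=2\Delta$, and $\Dq\ge2\Delta-t\ge\Delta$.
\end{proof}

\subsection{Necessity of the Conditions}
Without any one of the conditions, a bounded divergence can cause a constant mismatch at every length.

\emph{Conditions (M) and (R).} If (R) fails, the positive and negative parts of a linear dependence give distributions $\pi,\pi'$ on $\mathcal C$ with disjoint supports and the same observation distribution. Let
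\[
pr=\pi^N,\qquad q=\gamma\pi^N+(1-\gamma)\pi'^N,\qquad\gamma=1/(|\mathcal C|+1).
\]
The posterior weight of the first component is always $\gamma<1/|\mathcal C|$, so the model never selects a class in the support of $\pi$. Then $\Eq=1$ and $\Dq\ge1/|\mathcal C|$, while $D=\log(|\mathcal C|+1)$. If (M) fails, $\pi$ can be taken to be a point mass, and then also $\Es=0$. Among positive AMs, (M) is therefore necessary and sufficient for \eqref{eq:main}, and (R) for \eqref{eq:general}.

\emph{Condition (P).} Let $\mathcal C=\mathcal X=\mathbb Z_3$ and $W(c|c)=W(c+1|c)=1/2$. This AM satisfies (R). We claim that $B_N(t,0.1)\le\log(400/t)$ for all $N\ge2$ and $0<t<1/2$.

A uniform sequence $\bc$ is compatible with a given $\bx$, meaning $W(\bx|\bc)>0$, with probability $\zeta=(2/3)^N$. Let $\epsilon=t/100$. Let $pr$ and $p'$ be the empirical distributions of $\lceil\epsilon/\zeta\rceil$ and $\lceil1/\zeta\rceil$ independent uniform sequences, and put $q=\frac\epsilon4pr+(1-\frac\epsilon4)p'$. Then $D\le\log(400/t)$. Under $q$, entries of the first list have weight at most $\zeta/4$, and entries of the second have weight more than $\zeta/4$.

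With probability at least $1-\epsilon$, the true entry is the only compatible one in the first list. Independently, with probability at least $(1-\zeta)^{1/\zeta}\ge1/4$, exactly one entry of the second list is compatible. When both occur, the model outputs that entry. It is uniform among the $2^N$ compatible sequences, so on average half of its positions are wrong. Averaged over the lists,
\[
\E\big[\Dq-\Es/t\big]\ge(1-\epsilon)/8-\epsilon-\epsilon/t>0.1 .
\]
Hence some pair of lists has $\Dq\ge0.1$ and $\Es\le t$.

\section{Consequences for Perplexity and Word Error Rate}
\subsection{The Perplexity Gap Needed for a Guarantee}
\begin{corollary}\label{cor:ppl}
Assume (P) and (R).

(a) Let $\epsilon_N\ge0$. The largest mismatch among priors with $\log(\mathrm{PPL}_q/\mathrm{PPL}_*)\le\epsilon_N$ tends to zero if and only if $\epsilon_N=o(N^{-1/2})$.

(b) Fix $0<\Delta\le\Delta_0$. For $N\ge\Delta^{-2}$ and $0\le t<1/2$, the smallest log-PPL gap that can cause a mismatch $\Delta$ satisfies
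\[
\frac{B_N(t,\Delta)}N\asymp\min\Big\{1,\sqrt{\frac{\log(1/t)}N}\Big\},
\]
with constants depending only on $W$ and $\Delta$.
\end{corollary}
\begin{proof}
In (a), sufficiency follows from \eqref{eq:ppl} and Theorem~\ref{thm:general}. For necessity, use the construction of Sec.~\ref{sec:tight} with $t=\Delta/e$ and a small fixed $\Delta$.

Part (b) is Theorem~\ref{thm:main} when $\Delta e^{-N\Delta^2}\le t\le\Delta/e$. Note that $B_N$ is nonincreasing in $t$. For larger $t$, this gives the upper bound, and Theorem~\ref{thm:general} gives the lower bound. For smaller $t$, monotonicity gives the lower bound. The upper bound follows from $pr=\one_b$ and $q=\pi^N$, with the two-class $\pi$ of Sec.~\ref{sec:tight}, for which $\Es=0$, $\Eq=1$ and $D=N\log(1/\theta)$.
\end{proof}

By (b), a low Bayes error yields a length-independent guarantee in terms of PPL exactly when it is exponentially small in $N$.

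\subsection{Nearly Optimal Perplexity without a Gain in Recognition}
Lemma~\ref{lem:code} with $\lambda=\log N$ gives, for every admissible unigram LM $\pi$ and all large $N$, a language and an LM with
\[
\Es\le\frac1N,\qquad\frac{\mathrm{PPL}_q}{\mathrm{PPL}_*}=1+O\Big(\sqrt{\frac{\log N}N}\Big),\qquad\Eq\ge E_\pi-o(1).
\]
With probability at least $1-1/N$, this LM produces exactly the same transcript as the unigram LM. If the AM has no ties, $\pi$ can be uniform. The transcript is then the one obtained without any LM.

The results also bear on the WER defined by edit distance. For sequences of equal length, the edit distance is at most the Hamming distance. So our upper bounds on $\Eq$ also bound the WER, with $\Es$ still the position-wise Bayes error. Conversely, the errors counted in the tightness proof occur when the output is $(a,\dots,a)$, and every $b$ in the reference then needs its own edit. That example therefore has a WER of at least $2\Delta$, although a WER of at most $t$ is attainable.

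\section{Conclusion}
For a fixed memoryless acoustic model, the tight bound between the divergence of sequence priors and the error mismatch grows like $\sqrt N$. Under low Bayes error conditions, its order is $\Delta\sqrt{N\log(\Delta/t)}$. This improves the length-independent bound by an unbounded factor and shows that the linear growth needed for a perplexity guarantee fails in general. The results are worst-case statements for the position-wise decision rule. The extremal languages are random codes, and the constants deteriorate as the smallest emission probability decreases. The exact constants, and the dependence on $\Delta$ outside the range of Theorem~\ref{thm:main}, remain open.

\end{document}
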